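# A Short Proof of the Uniform Log-Sobolev Inequality for Noisy SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Dadi and Cevher (2025) derive time-independent generalization and privacy bounds for Stochastic Gradient Langevin Dynamics (SGLD) from one theorem: on smooth dissipative losses, all iterates share a log-Sobolev constant. Their proof establishes exponential integrability of the iterates and then invokes a theorem on mixtures. We give a direct proof that needs neither. It combines three linear inequalities, obtained from Jensen's inequality and textbook facts about entropy and the Gaussian measure. We recover the original constants and stability bounds. The proof also covers every step size $0<\eta\le m/L^2$, and so removes a lower bound on $\eta$ that makes the printed range of step sizes empty.

## 1. Introduction

A noisy gradient method learns about its data at each gradient step and forgets a little at each injection of noise. If the iterates satisfy a log-Sobolev inequality (LSI) with a common constant, the forgetting is geometric. Runs on two datasets then stay close for all time, which gives both generalization and differential privacy.

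The difficulty is to find that constant without convexity. Theorem 5.5 of Dadi & Cevher (2025) addresses $L$-smooth, $(m,b)$-dissipative losses on $\mathbb R^d$ at inverse temperature $\beta$. It states that for $\frac{31}{32m}<\eta\le\frac{m}{2L^2}$ the iterates have Poincaré and log-Sobolev constants

$$
C_P\le\frac{4\eta}{\beta}e^{A_0},\qquad C_{LSI}\le 6A_0C_P,\qquad A_0=32\big(b+d+\eta\beta L^2R^2\big),\tag{1}
$$

where $R=\sqrt{b/m}$. The passage from tail bounds to isoperimetry is supplied by the mixture theorem of Chen et al. (2021).

That theorem needs the iterate, after its gradient step, to have lighter tails than a single noise increment. This is the source of the lower bound on $\eta$. Since $m\le L$ always holds, the printed interval is empty. Appendix C of Dadi & Cevher relaxes its upper end towards $m/L^2$, which makes it nonempty when $L^2/m^2<32/31$. We therefore ask:

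*Is there a direct proof of the uniform LSI that does not need large steps?*

**Contributions:**

- We prove the uniform LSI for all $0<\eta\le m/L^2$, with fixed or random batches (Theorem 5.3). The complete argument consists of the five short proofs in Appendices A and B.
- Whenever $\eta>31/(32m)$ in this range, our constants satisfy (1), even without the factor 6 (Corollary 5.4).
- We rederive the KL and Rényi stability bounds for all these step sizes (Corollary 5.5).

## 2. Setup

### 2.1. Notation

For a random variable $G\ge0$, let $\operatorname{Ent}(G)=\mathbb E[G\log G]-\mathbb E G\log\mathbb E G$. The same quantity under the conditional law given $Y$ is $\operatorname{Ent}(G\mid Y)$. We write $\mathrm D_q$ for the Rényi divergence of order $q$, so $\mathrm D_1$ is the KL divergence. A *test function* is a bounded $C^1$ function with bounded gradient.

### 2.2. SGLD on dissipative losses

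Let $g(x,B)$ be the average of $\nabla f(x,Z_i)$ over a batch $B$ of indices into a fixed dataset. With $\sigma^2=2\eta/\beta$, the iterates are

$$
X_0=sN_0,\qquad Y_{k+1}=X_k-\eta g(X_k,B_k),\qquad X_{k+1}=Y_{k+1}+\sigma N_{k+1}.\tag{SGLD}
$$

The $N_k$ are independent standard Gaussian vectors. The batch sequence is independent of them and otherwise arbitrary. We allow any $0\le s\le\sigma$. Dadi & Cevher use the standard deviation $s=\sqrt{\eta/(\beta d)}$.

**Assumption 2.1** (Smoothness and dissipativity). There are $L,m>0$ and $b\ge0$ such that, for every $z$, the map $\nabla f(\cdot,z)$ is $L$-Lipschitz and $\langle x,\nabla f(x,z)\rangle\ge m\|x\|^2-b$ for all $x$.

Both properties pass to averages, and hence to $g(\cdot,B)$.

### 2.3. Isoperimetry

**Definition 2.2.** A random vector $X$ has Poincaré constant $C_P$, respectively LSI constant $C_{LSI}$, if every test function $\varphi$ satisfies

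$$
\operatorname{Var}\varphi(X)\le C_P\,\mathbb E\|\nabla\varphi(X)\|^2,
\qquad\text{respectively}\qquad
\operatorname{Ent}\big(\varphi(X)^2\big)\le2C_{LSI}\,\mathbb E\|\nabla\varphi(X)\|^2.
$$

Both inequalities extend to locally Lipschitz functions by the usual approximation. Taking $\varphi^2$ to be a density ratio gives the form of the LSI used by Dadi & Cevher, with the same constant.

The proof of the uniform LSI uses three textbook facts (Bakry et al., 2014, Chapters 4 and 5).

- **Gaussian inequalities.** The law $\mathcal N(y,\sigma^2I)$ has Poincaré and LSI constants $\sigma^2$.
- **Entropy inequality.** For $G,U\ge0$ with $G$ bounded, $\mathbb E[GU]\le\operatorname{Ent}(G)+\mathbb E[G]\log\mathbb Ee^U$.
- **Rothaus' lemma** (Lemma 5.1.4 there). For bounded $U$ and $c\in\mathbb R$, $\operatorname{Ent}((U+c)^2)\le\operatorname{Ent}(U^2)+2\,\mathbb EU^2$.

## 3. Related Work

Vempala & Wibisono (2019) raised the question of isoperimetry for the biased limit of the Langevin algorithm, and a later version of their paper settles the strongly convex case. Altschuler & Talwar (2022) prove concentration under convexity. Chourasia et al. (2021) and Ye & Shokri (2022) use a uniform LSI to bound privacy loss for strongly convex objectives.

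The closest work is that of Dadi & Cevher (2025), together with the theorem of Chen et al. (2021) on which it rests. From the former we keep the idea of bounding an iterate by a geometric sum of noise norms. From the latter we keep the plan of decomposing the entropy, absorbing a fraction of it, and finishing with Rothaus' lemma. Their combined proof also uses all three facts above. Table 1 lists what changes.

| | Dadi & Cevher with Chen et al. | Present work |
|---|---|---|
| Tail estimate | exponential square moment of the iterate | $\mathbb Ee^{\lVert N\rVert^2/4}=2^{d/2}$ for one Gaussian vector |
| Variance bound | interpolation between two $\chi^2$ divergences | $1+u\le e^u$ |
| Entropy bound | a $\chi^2$ change-of-measure lemma | the log-sum inequality |
| Lower bound on $\eta$ | $31/(32m)$ | none |

*Table 1. Ingredients of the two proofs.*

Our variance step pairs a local Poincaré inequality with a weighted bound, as in the Lyapunov method of Bakry et al. (2008) and Cattiaux et al. (2010). The Jensen lower bound on a Gaussian convolution is standard, and Dadi & Cevher use it for another purpose in their Lemma D.3.

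In continuous time, Monmarché et al. (2024) and Lu (2026) prove time-uniform LSIs using couplings. Lu's constants are dimension-free. Both works assume contraction between pairs of points at large distance, which Assumption 2.1 does not provide.

## 4. Analysis template

This section involves no dynamics. Let $X=Y+\sigma N$, where $\mathbb E\|Y\|^2<\infty$ and $N$ is an independent standard Gaussian vector. Let $\lambda$ be Lebesgue measure multiplied by $(2\pi\sigma^2)^{-d/2}$, and set

$$
p_y(x)=e^{-\|x-y\|^2/2\sigma^2},\qquad p(x)=\mathbb E\,p_Y(x),\qquad W(x)=\frac{\mathbb E\|x-Y\|^2}{2\sigma^2}.
$$

Then $X$ has law $p\,d\lambda$, and Jensen's inequality gives

$$
e^{-W}\le p\le1.\tag{2}
$$

Since $W(x)-\|x-\mathbb EY\|^2/2\sigma^2$ is constant, $e^{-W}d\lambda$ is a multiple of $\mathcal N(\mathbb EY,\sigma^2I)$. Given a test function $\varphi$, we center it under this Gaussian by putting $h=\varphi-\mathbb E\varphi(\mathbb EY+\sigma N)$. We track four finite numbers:

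$$
V=\mathbb E\,h(X)^2,\qquad H=\operatorname{Ent}\big(h(X)^2\big),\qquad M=\mathbb E\big[h(X)^2W(X)\big],\qquad\mathcal E=\sigma^2\,\mathbb E\|\nabla h(X)\|^2.
$$

### 4.1. Entropy and variance steps

By (2), the weighted moment $M$ controls both $H$ and $V$, up to multiples of $\mathcal E$.

**Lemma 4.1** (Entropy step). $H\le M+2\mathcal E$.

**Lemma 4.2** (Variance step). *For every real $A$, $(A+1)V\le M+e^A\mathcal E$.*

### 4.2. Combining the steps

One upper bound on $M$ now suffices. It may contain a fraction of $H$ and any multiple of $V$.

**Proposition 4.3** (LSI criterion). *Let $A\ge3$ and $K\ge1$. Suppose that, for every test function,*

$$
5M\le4AV+H+2K\mathcal E.\tag{3}
$$

*Then $X$ has constants $C_P=\sigma^2(e^A+K)$ and $C_{LSI}=AC_P$.*

These three statements are proved in Appendix A.

## 5. Uniform LSI under dissipativity

From now on Assumption 2.1 holds and $0<\eta\le m/L^2$. Put

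$$
a=\eta m,\qquad\rho=1-\frac a2,\qquad A=\frac{30(d+a\beta b)}{a^2},\qquad K=\Big(\frac{160}{a^2}\Big)^{5L/m}.
$$

### 5.1. Dissipative functions

A gradient step may push two points apart, but it contracts the distance to a fixed ball.

**Lemma 5.1** (Contraction towards a ball). *We have $m\le L$, and hence $a\le1$. For every batch $B$ and every $u\ge0$,*

$$
\|x\|\le3R+u\quad\Longrightarrow\quad\|x-\eta g(x,B)\|\le3R+\rho u.
$$

Thus $W(X_k)$ is bounded by a constant plus a geometric sum of squared noise norms. We bound the recent terms using $\mathcal E$, because $X_k$ depends on recent noise with a bounded Lipschitz constant. We bound the old terms using $H$, which is affordable because their total weight is small.

**Lemma 5.2** (Moment step). *For every $k\ge1$, inequality (3) holds for $X_k=Y_k+\sigma N_k$.*

**Theorem 5.3** (Uniform LSI). *Under Assumption 2.1, for any $0<\eta\le m/L^2$, every iterate of (SGLD) has constants*

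$$
C_P=\frac{2\eta}{\beta}\big(e^A+K\big),\qquad C_{LSI}=A\,C_P.
$$

*So does every weak limit of the laws of the iterates.*

The proofs are in Appendix B.

### 5.2. Corollaries under dissipativity

The first corollary contains Theorem 5.5 of Dadi & Cevher, including on their enlarged range of step sizes. It is a numerical check, carried out in Appendix C.

**Corollary 5.4** (The original constants). *If $\frac{31}{32m}<\eta\le\frac m{L^2}$, then $C_P\le\frac{4\eta}\beta e^{A_0}$ and $C_{LSI}\le A_0C_P$.*

Next, let $X_k$ and $X_k'$ be runs on two datasets of equal size, with the same initial law and the same law of batch indices. For $q\ge1$ set

$$
\alpha=(1+\eta L)^2C_{LSI}+\frac\eta\beta,\qquad\gamma=\Big(\frac{\beta\alpha}{\beta\alpha+\eta}\Big)^{1/q}<1.
$$

**Corollary 5.5** (Rényi and KL stability).

*(i) If $\|\nabla f(x,z)-\nabla f(x,z')\|^2\le S_\infty$ for all $x,z,z'$, then for every $q\ge1$,*

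$$
\mathrm D_q(X_k\|X_k')\le\frac{q\beta\eta S_\infty}{2}\cdot\frac{1-\gamma^{k+1}}{1-\gamma}.
$$

*(ii) If $\|\nabla f(x,z)-\nabla f(x,z')\|\le\theta\|x\|+D$ for all $x,z,z'$, then, with $q=1$,*

$$
\mathrm D_1(X_k\|X_k')\le\beta\eta(\theta^2M_2+D^2)\,\frac{1-\gamma^{k+1}}{1-\gamma},
$$

*where $M_2=18R^2+8d\sigma^2/a^2$. When $\eta\le m/(2L^2)$, one may instead take $M_2=\frac{2\eta L^2R^2+2b}{m}+\frac{2d}{m\beta}$.*

These are Corollaries 5.11 and 5.8 of Dadi & Cevher without the lower bound on $\eta$. The deduction from the LSI is theirs, and Appendix D includes it for completeness.

## 6. Conclusion

The uniform LSI for SGLD follows from the density bounds (2) and a separate treatment of recent and old noise. The constants are independent of time for each fixed step size. They deteriorate as $\eta\to0$, and we do not claim that this dependence is sharp. We have not treated the secondary result of Dadi & Cevher on non-dissipative losses (their Section 6), which does not use the uniform LSI.

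## A. Analysis template proofs

*Proof of Lemma 4.1.* We may assume $V>0$. Let $G(y)=\int h^2p_y\,d\lambda$, so that $\mathbb EG(Y)=V$. By the definition of entropy,

$$
H=\mathbb E\operatorname{Ent}\big(h(X)^2\mid Y\big)+\mathbb E\Big[G(Y)\log\frac{G(Y)}V\Big].
$$

The Gaussian LSI bounds the first term by $2\mathcal E$. For the second, recall that $V=\int h^2p\,d\lambda$ and that $p_y/p\le e^W$ by (2). The log-sum inequality (Jensen's inequality for $t\log t$) gives

$$
G(y)\log\frac{G(y)}V\le\int h^2p_y\log\frac{p_y}p\,d\lambda\le\int h^2Wp_y\,d\lambda.
$$

Averaging the right side over $y=Y$ gives $M$. ∎

*Proof of Lemma 4.2.* The function $h$ has mean zero under the Gaussian measure $e^{-W}d\lambda$. Using $p\le1$, then the Gaussian Poincaré inequality, then $e^{-W}\le p$, we get

$$
\int h^2e^{-W}p\,d\lambda\le\int h^2e^{-W}d\lambda\le\sigma^2\int\|\nabla h\|^2e^{-W}d\lambda\le\mathcal E.
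$$

Now integrate $1+A-W\le e^{A-W}$ against $h^2p\,d\lambda$. ∎

*Proof of Proposition 4.3.* Inserting Lemma 4.1 into (3) and using $K\ge1$ gives $M\le AV+K\mathcal E$. Lemma 4.2 then yields

$$
\operatorname{Var}\varphi(X)\le V\le(e^A+K)\,\mathcal E.
$$

By Rothaus' lemma and Lemma 4.1,

$$
\operatorname{Ent}\big(\varphi(X)^2\big)\le H+2V\le(A+2)V+(K+2)\mathcal E\le(A+3)(e^A+K)\,\mathcal E.
$$

Finally, $A+3\le2A$. ∎

## B. Uniform LSI under dissipativity

*Proof of Lemma 5.1.* Write $g=g(\cdot,B)$. For a unit vector $v$ and $r>0$,

$$
mr-b/r\le\langle v,g(rv)\rangle\le\langle v,g(0)\rangle+Lr.
$$

Letting $r\to\infty$ gives $m\le L$. Letting $r\downarrow R$ gives $\|g(0)\|\le LR$, so $\|g(x)\|\le L(\|x\|+R)$. Since $\eta b=aR^2$ and $\eta^2L^2\le a$,

$$
\begin{aligned}
\|x-\eta g(x)\|^2&\le\|x\|^2-2a(\|x\|^2-R^2)+a(\|x\|+R)^2\\
&=(1-a)\|x\|^2+2aR\|x\|+3aR^2.
\end{aligned}
$$

The last expression is nondecreasing in $\|x\|$. At $\|x\|=3R+u$ it equals $9R^2+(6-4a)Ru+(1-a)u^2$, which is at most $(3R+\rho u)^2$. ∎

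*Proof of Lemma 5.2.* By Lemma 5.1 and induction, $\|X_k\|$ and $\|Y_k\|$ are at most $3R+\sigma\sum_{j=0}^k\rho^j\|N_{k-j}\|$. As $\sum_j\rho^j\le2/a$, Cauchy–Schwarz gives

$$
\max\big(\|X_k\|^2,\|Y_k\|^2\big)\le18R^2+\frac{4\sigma^2}a\sum_{j=0}^k\rho^j\|N_{k-j}\|^2.\tag{4}
$$

Since $W(x)\le(\|x\|^2+\mathbb E\|Y_k\|^2)/\sigma^2$ and $R^2/\sigma^2=\beta b/(2a)$,

$$
W(X_k)\le\frac{18\beta b}a+\frac4a\sum_{j=0}^k\rho^j\big(\|N_{k-j}\|^2+d\big).\tag{5}
$$

Put $\ell=1+\eta L$. We claim that

$$
\mathbb E\big[h(X_k)^2\|N_{k-j}\|^2\big]\le2dV+4\min\big(H,\,2\ell^{2j}\mathcal E\big).\tag{6}
$$

The bound with $H$ is the entropy inequality for $G=h(X_k)^2$ and $U=\|N_{k-j}\|^2/4$, because $\mathbb Ee^U=2^{d/2}\le e^{d/2}$.

For the other bound, apply the same inequality conditionally on the batches and on all noise vectors except $N_{k-j}$. Each gradient step is $\ell$-Lipschitz, so $X_k$ is then a $\sigma\ell^j$-Lipschitz function of $N_{k-j}$. By the Gaussian LSI, the conditional entropy of $h(X_k)^2$ has mean at most $2\ell^{2j}\mathcal E$. This proves (6).

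Multiply (5) by $h(X_k)^2$, take expectations and use (6):

$$
M\le\Big(\frac{18\beta b}a+\frac{24d}{a^2}\Big)V+\frac{16}a\sum_{j=0}^k\rho^j\min\big(H,\,2\ell^{2j}\mathcal E\big).
$$

The coefficient of $V$ is at most $4A/5$. Let $\kappa=160/a^2$ and split the sum in two.

- **Old noise, $\rho^j\le1/\kappa$.** These weights sum to at most $2/(a\kappa)$, so the terms contribute at most $\frac{32}{a^2\kappa}H=H/5$.
- **Recent noise, $\rho^j>1/\kappa$.** From $\rho\le e^{-a/2}$ we get $\ell\le e^{\eta L}\le\rho^{-2L/m}$, and so $\ell^{2j}\le\kappa^{4L/m}$. These terms contribute at most $\frac{64}{a^2}\kappa^{4L/m}\mathcal E=\frac25\kappa^{1+4L/m}\mathcal E\le\frac25K\mathcal E$.

Adding the three contributions gives (3). ∎

*Proof of Theorem 5.3.* The vector $X_0$ is Gaussian with variance $s^2\le\sigma^2$. For $k\ge1$, apply Proposition 4.3 and Lemma 5.2, noting that $A\ge30$ and $K\ge1$. The inequalities pass to weak limits because $\varphi$, $\varphi^2\log\varphi^2$ and $\|\nabla\varphi\|^2$ are bounded and continuous. ∎

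## C. Comparing constants

*Proof of Corollary 5.4.* Here $a^2>(31/32)^2>15/16$. Also $a\beta b=\eta\beta m^2R^2\le\eta\beta L^2R^2$. Hence

$$
A\le32\big(d+\eta\beta L^2R^2\big)\le A_0.
$$

From $a\le m^2/L^2$ we get $L/m\le a^{-1/2}<1.02$. Moreover $160/a^2<171$, so $\log K<5.1\log171<27<A$. Therefore $C_P\le\frac{4\eta}\beta e^{A_0}$ and $C_{LSI}=AC_P\le A_0C_P$. ∎

*Remark C.1.* The expression in (1) cannot remain valid for all small steps. For $f=m\|x\|^2/2$ and $b=0$, the variance of each coordinate of $X_k$ tends to $\sigma^2/(2a-a^2)\ge1/(\beta m)$. The bound on $C_P$ in (1) tends to $0$ with $\eta$.

## D. Proof of the stability bounds

*Proof of Corollary 5.5.* Both $\mathrm D_1$ and $e^{(q-1)\mathrm D_q}$ are jointly convex. It therefore suffices to treat one fixed batch sequence, shared by the two runs. Let $g'$ be the batch gradient on the second dataset. Put $\tau=\eta/\beta$ and split the noise into two independent halves of variance $\tau$. Let $X_{k+1/2}$ and $X'_{k+1/2}$ be the states after the gradient step and the first half.

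**Expansion.** Started from the same point $x$, the two half-steps are Gaussian, with $\mathrm D_q$ equal to $\frac{q\beta\eta}2\|g(x,B_k)-g'(x,B_k)\|^2$. Apply data processing, followed by the KL chain rule if $q=1$ and Rényi composition if $q>1$ (Mironov, 2017). This gives

$$
\mathrm D_q(X_{k+1/2}\|X'_{k+1/2})\le\mathrm D_q(X_k\|X'_k)+\delta.
$$

In case (i), $\delta=q\beta\eta S_\infty/2$. In case (ii), $\delta=\beta\eta(\theta^2M_2+D^2)$, provided that $\mathbb E\|X_k\|^2\le M_2$ for all $k$.

The first value of $M_2$ is valid by (4). If $\eta\le m/(2L^2)$, then dissipativity and $\|g(x,B)\|^2\le2L^2(\|x\|^2+R^2)$ give

$$
\mathbb E\|X_{k+1}\|^2\le(1-a)\,\mathbb E\|X_k\|^2+2\eta^2L^2R^2+2\eta b+d\sigma^2.
$$

The second value of $M_2$ is the fixed point of this recursion. It is at least $d\sigma^2\ge\mathbb E\|X_0\|^2$, so it is valid too.

**Contraction.** An $\ell$-Lipschitz map multiplies an LSI constant by at most $\ell^2$, and LSI constants add under independent sums (Chafaï, 2004). Let $\mu_t$ and $\nu_t$ be the laws of $X_{k+1/2}$ and $X'_{k+1/2}$ convolved with $\mathcal N(0,tI)$. By Theorem 5.3, $\nu_t$ has LSI constant $\alpha+t$.

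Put $r=d\mu_t/d\nu_t$ and $F=\mathbb E_{\nu_t}r^q$. De Bruijn's identity for simultaneous heat flow (Chen et al., 2022, Appendix A) is the equality in

$$
\frac d{dt}\mathrm D_q(\mu_t\|\nu_t)=-\frac{2\,\mathbb E_{\nu_t}\|\nabla r^{q/2}\|^2}{qF}\le-\frac{\operatorname{Ent}_{\nu_t}(r^q)}{q(\alpha+t)F}\le-\frac{\mathrm D_q(\mu_t\|\nu_t)}{q(\alpha+t)}.
$$

The first inequality is the LSI. The second is an equality for $q=1$. For $q>1$, let $\widetilde{\mathbb E}$ denote expectation under $r^q\nu_t/F$. Since $\widetilde{\mathbb E}\,r^{1-q}=1/F$, Jensen's inequality gives $\widetilde{\mathbb E}\log r\ge\mathrm D_q$. Hence

$$
\operatorname{Ent}_{\nu_t}(r^q)/F=q\,\widetilde{\mathbb E}\log r-(q-1)\mathrm D_q\ge\mathrm D_q.
$$

**Combining the steps.** Integrating over $0\le t\le\tau$ gives the contraction factor $(\alpha/(\alpha+\tau))^{1/q}=\gamma$. Thus

$$
\mathrm D_q(X_{k+1}\|X'_{k+1})\le\gamma\big(\mathrm D_q(X_k\|X'_k)+\delta\big).
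$$

The initial divergence is zero, and summing the geometric series proves both bounds. ∎
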